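\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{convention}{Convention}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KD}{K_{\mathrm D}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}

\title{The Discounted Mean-Field Terminal Value Problem\\ without Spectral Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discounted mean-field terminal value problem of Ayd{\i}n, Ba\c{s}ar and Saldi, with finite state and action spaces, Lipschitz data and a strongly convex regularizer. Under smallness conditions on the Lipschitz constants, they proved that the infinite-horizon problem has a unique solution and that a contraction computes a finite-horizon equilibrium with an invariant terminal $Q$-function. Both proofs rest on the asymptotics of Perron roots of large matrices. We give short, self-contained proofs that use no matrices. Uniqueness follows from two scalar inequalities, once $Q$-functions are measured in the span seminorm. The contraction follows from one geometric series. Each theorem holds with one of its hypotheses deleted. In particular, the two parameter regimes, which were disjoint, now overlap, and under the uniqueness condition the terminal stage of the finite-horizon scheme converges exponentially fast to the stationary equilibrium.
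\end{abstract}

\section{Introduction}

\subsection{Motivation and Statement of the Problem}

An equilibrium of a discrete-time mean-field game (MFG) couples a backward Bellman recursion with a forward recursion for the population distribution. The \emph{mean-field terminal value problem}, introduced by Ayd{\i}n, Ba\c{s}ar and Saldi \cite{ABS}, prescribes the last $Q$-function and asks for a solution of both recursions that extends infinitely far into the past. Such a solution is a \emph{time-reversed mean-field equilibrium} (TRMFE). It serves as a bridge from finite-horizon games to a stationary mean-field equilibrium (MFE), provided that two questions can be answered.
\begin{enumerate}
\item[Q1)] When does the terminal $Q$-function determine the TRMFE?
\item[Q2)] When does a contraction produce a finite-horizon MFE whose terminal $Q$-function is fixed by the Bellman operator?
\end{enumerate}

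The answers in \cite{ABS} involve the discount factor $\beta$ and two constants $\KD$ and $\eta$ built from the Lipschitz data (Convention~\ref{conv} below). Both answers assume
\begin{equation}\label{eq:old}
\sqrt\beta\left(\sqrt{\KD+\eta}+\sqrt\eta\right)<1 .
\end{equation}
The answer to Q1, \cite[Theorem 2]{ABS}, also assumes
\begin{equation}\label{eq:low}
\KD<1\quad\text{and}\quad \eta<\beta(1-\KD)^2 .
\end{equation}
The answer to Q2, \cite[Theorem 3]{ABS}, also assumes the opposite condition
\begin{equation}\label{eq:high}
\KD\ge1\quad\text{or}\quad \eta>\beta(1-\KD)^2 .
\end{equation}
These two theorems are the main results of \cite{ABS}. Our purpose is to prove them more simply.

\subsection{Literature Review}

\paragraph{Regularized MFGs} The discrete-time model goes back to Saldi, Ba\c{s}ar and Raginsky \cite{SBR}. Anahtarci, Kariksiz and Saldi \cite{AKS} derived one-step Lipschitz estimates in the uniform norm under a strongly convex regularizer. In \cite{ABS}, the estimate for the population update is sharpened by means of Dobrushin's coefficient \cite{Dob}. Our Lemma~\ref{lem} is a variant of these estimates, and we prove it in full.

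\paragraph{Spectral Methods} In \cite{ABS0,AB,ABS}, the errors at all time steps are bounded through a nonnegative matrix, whose spectral radius is then studied as the horizon grows. For Q1, \cite{ABS} finds the limiting radius by a compactness argument on ratios of entries of Perron vectors, and then builds a Lyapunov function. For Q2, it reduces a characteristic determinant to tridiagonal form and analyzes the resulting recurrence in several regimes. We know of no other proof of either theorem.

\paragraph{Seminorms and Weights} Both of our tools are classical. A Markov kernel contracts the span of functions by its Dobrushin coefficient; see \cite{GQ} and \cite[Section 6.6]{Put}. Akba\c{s}, Saldi, Anahtarci and Kariksiz \cite{ASAK} combine span estimates for $Q$-functions with a Dobrushin bound for the population, in stationary average-reward games under minorization. Exponentially weighted norms are due to Bielecki \cite{Bie}, and Yan, Ayd{\i}n and Ba\c{s}ar \cite{YAB} apply them to continuous-time MFGs. Geometric test vectors also occur in \cite{ABS}, in the treatment of Q1. We use the same geometric ratio for Q2, and no weights at all for Q1.

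\subsection{Contributions}

The following statements concern the discounted problem under Assumption~\ref{ass}.
\begin{enumerate}
\item We prove \cite[Theorem 2]{ABS}, without assuming \eqref{eq:old} (Theorem~\ref{thm:unique}). The key observation is that the Dobrushin coefficient contained in $\KD$ also damps the backward recursion, up to additive constants that no policy can detect. A comparison of two running maxima then suffices.
\item We prove \cite[Theorem 3]{ABS}, for the same iteration, without assuming \eqref{eq:high} (Theorem~\ref{thm:inv}). The norm in which the iteration contracts is explicit.
\item We include direct proofs of the existence and stationary-limit results \cite[Theorems 1 and 4]{ABS}, following the compactness and shift ideas used there. Under \eqref{eq:low}, the four theorems now apply together and yield an exponential rate (Theorem~\ref{thm:stat}).
\end{enumerate}
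No result of \cite{ABS} is used. We do not recover its exact limits of spectral radii, which these theorems do not need. Its minorized variant \cite[Theorem 6]{ABS} is obtained only with a larger Lipschitz constant; Section~\ref{sec:minor} explains why that statement requires a change.

\section{Regularized Discrete-Time Mean-field Games}

Let $X$ and $A$ be finite sets. Fix a cost $c:X\times A\times\cP(X)\to\R$, a kernel $p:X\times A\times\cP(X)\to\cP(X)$, a discount factor $\beta\in(0,1)$ and a parameter $\rho>0$. Let $\Omega:\cP(A)\to\R$ be $1$-strongly convex for $\|\cdot\|_1$.

A regularized $Q$-function has the form $Q(x,u)=\langle q(x,\cdot),u\rangle+\rho\Omega(u)$ with $q\in\R^{X\times A}$. We identify $Q$ with $q$; this preserves uniform distances. Put
\[
V_q(x)=\min_{u\in\cP(A)}\bigl\{\langle q(x,\cdot),u\rangle+\rho\Omega(u)\bigr\},
\]
and let $\pi_q(x)=\pi_q(\cdot\mid x)$ be the unique minimizer. As in \cite{ABS}, these minima are taken to be attained, which holds if $\Omega$ is lower semicontinuous. With $P_\mu f(x,a)=\sum_y f(y)p(y\mid x,a,\mu)$, the Bellman and population updates are
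\[
H_1(q,\mu)=c(\cdot,\cdot,\mu)+\beta P_\mu V_q,
\qquad
H_2(q,\mu)=\sum_{x,a}\mu(x)\,\pi_q(a\mid x)\,p(\cdot\mid x,a,\mu).
\]
We index by the time remaining, so our index $t$ is the index $-t$ of \cite{ABS}.

\begin{definition}
An \emph{equilibrium flow} of horizon $T\le\infty$ is a sequence $(q_t,\mu_t)_{t=0}^T$ such that
\begin{equation}\label{eq:flow}
q_t=H_1(q_{t-1},\mu_t),\qquad \mu_{t-1}=H_2(q_t,\mu_t)\qquad(1\le t\le T).
\end{equation}
Its terminal $Q$-function is $q_0$, and its policies are $\pi_{q_t}$. For $T<\infty$ it is a finite-horizon MFE with initial measure $\mu_T$; for $T=\infty$ it is a TRMFE. It is \emph{terminally invariant} if $q_0=H_1(q_0,\mu_0)$.
\end{definition}

A \emph{stationary MFE} is a pair $(q,\mu)$ with $q=H_1(q,\mu)$ and $\mu=H_2(q,\mu)$. The first equation is the Bellman equation, which makes $\pi_q$ optimal against $\mu$. The second says that $\pi_q$ preserves $\mu$. The \emph{occupancy measure} $\pi_q\otimes\mu$ is the law of $(x,\pi_q(x))$ on $X\times\cP(A)$ when $x\sim\mu$. Sequences of flows are said to converge when they converge at each fixed $t$, weakly in the case of occupancy measures.

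\section{Main Results}

For pairs $(x,a)$ and $(x',a')$, abbreviate $d=1_{\{x\ne x'\}}+2\cdot1_{\{a\ne a'\}}$.

\begin{assumption}\label{ass}
There are $L_1,K_1>0$ with $\beta K_1<2$ such that, for all arguments,
\begin{align*}
|c(x,a,\mu)-c(x',a',\mu')|&\le L_1\bigl(d+\|\mu-\mu'\|_1\bigr),\\
\|p(\cdot\mid x,a,\mu)-p(\cdot\mid x',a',\mu')\|_1&\le K_1\bigl(d+\|\mu-\mu'\|_1\bigr).
\end{align*}
\end{assumption}

\begin{convention}\label{conv}
We set
\[
\bar L=\frac{L_1}{1-\beta K_1/2},\qquad
\delta=\min\Bigl\{1,\frac32K_1\Bigr\},\qquad
\KD=K_1+\delta,\qquad
\eta=\frac{\bar LK_1}{\rho},
\]
\[
r=\KD+\frac{\eta}{1-\beta\delta},\qquad
\gamma=\beta\KD+2\sqrt{\beta\eta},
\]
and let $\cD$ be the closed set of $q\in\R^{X\times A}$ with $|q(x,a)-q(x',a')|\le\bar Ld$ for all pairs.
\end{convention}

Assumption~\ref{ass} is \cite[Assumption 2]{ABS}. The bound $\beta K_1<2$ is implicit there in the definition of $\bar L$. Positivity of $L_1$ and $K_1$ costs nothing, because our hypotheses $r<1$ and $\gamma<1$ survive a small increase of these constants. The class $\mathcal C_\beta$ of \cite{ABS} is the subset of $\cD$ on which $0\le q\le(\max c)/(1-\beta)$.

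The hypotheses of \cite{ABS} compare with ours as follows:
\begin{equation}\label{eq:compare}
\eqref{eq:old}\iff\gamma<1,\qquad\qquad \eqref{eq:low}\implies r<1 .
\end{equation}
For the first claim, write \eqref{eq:old} as $\sqrt{\beta(\KD+\eta)}<1-\sqrt{\beta\eta}$ and square; either condition makes the right side positive. For the second, $\beta\delta\le\KD$ and \eqref{eq:low} give $\eta<(1-\KD)^2\le(1-\KD)(1-\beta\delta)$.

\begin{theorem}[Existence]\label{thm:exist}
Let Assumption~\ref{ass} hold, and let $q_0\in\R^{X\times A}$.
\begin{enumerate}
\item There is a TRMFE with terminal $Q$-function $q_0$.
\item Consider equilibrium flows whose horizons tend to infinity and whose terminal $Q$-functions tend to $q_0$. A subsequence converges to a TRMFE with terminal $Q$-function $q_0$. Every accumulation point of their occupancy flows is the occupancy flow of such a TRMFE.
\end{enumerate}
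\end{theorem}
\begin{proof}
See Section~\ref{sec:exist}.
\end{proof}

By \eqref{eq:compare}, the next theorem contains \cite[Theorem 2]{ABS}.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let Assumption~\ref{ass} hold, and let $r<1$. Take two equilibrium flows whose horizons are at least $T\in\mathbb N$. Suppose that they share a terminal $Q$-function in $\cD$, or that both are terminally invariant. Then, for $0\le t\le T$,
\begin{equation}\label{eq:rate}
\|\mu_t-\mu_t'\|_1\le2r^{T-t},\qquad
\|q_t-q_t'\|_\infty\le\frac{2\bar L}{1-\beta}\,r^{T-t}.
\end{equation}
In particular, each $q_0\in\cD$ is the terminal $Q$-function of exactly one TRMFE.
\end{theorem}
\begin{proof}
See Section~\ref{sec:unique}.
\end{proof}

For Q2, fix $T\in\mathbb N$ and an initial measure $\nu$. The map analyzed in \cite{ABS} takes $\mathbf q=(q_t)_{t=0}^T$, propagates the population, and applies one Bellman update at each time:
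\begin{equation}\label{eq:Phi}
\mu_T=\nu,\qquad \mu_{t-1}=H_2(q_t,\mu_t),\qquad
\Phi(\mathbf q)_t=H_1\bigl(q_{(t-1)_+},\mu_t\bigr),
\end{equation}
where $(t-1)_+=\max\{t-1,0\}$. The fixed points of $\Phi$ correspond exactly to the terminally invariant equilibrium flows with $\mu_T=\nu$. By \eqref{eq:compare}, the next theorem contains \cite[Theorem 3]{ABS}.

\begin{theorem}[Terminal invariance]\label{thm:inv}
Let Assumption~\ref{ass} hold, and let $\gamma<1$ or $r<1$. For every $T\in\mathbb N$ and $\nu\in\cP(X)$, there is exactly one terminally invariant equilibrium flow of horizon $T$ with $\mu_T=\nu$. It is computed by iterating $\Phi$, which is a contraction of $\cD^{T+1}$ in a suitable norm, with a modulus independent of $T$. Under \eqref{eq:old} and \eqref{eq:high}, the modulus is at most $\gamma$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:inv}.
\end{proof}

It remains to pass to a stationary MFE.

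\begin{theorem}[Stationary limit]\label{thm:stat}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Let $(q^n_t,\mu^n_t)_t$ be terminally invariant equilibrium flows whose horizons tend to infinity, with $q_0^n\to q_*$. If the TRMFE with terminal $Q$-function $q_*$ is unique, then every accumulation point of $\pi_{q_0^n}\otimes\mu_0^n$ is the occupancy measure of a stationary MFE $(q_*,\mu_*)$.
\item If $r<1$, in particular under \eqref{eq:low}, there is exactly one stationary MFE $(q_*,\mu_*)$. The flow of horizon $T$ in Theorem~\ref{thm:inv} satisfies $\|\mu_0-\mu_*\|_1\le2r^T$ and $\|q_0-q_*\|_\infty\le2\bar Lr^T/(1-\beta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Pass to a subsequence realizing the accumulation point. By Theorem~\ref{thm:exist}, a further subsequence converges to a TRMFE $(q_t,\mu_t)_t$ with $q_0=q_*$. By continuity (Section~\ref{sec:H}), the accumulation point is $\pi_{q_*}\otimes\mu_0$, and $q_*=H_1(q_*,\mu_0)$. Hence
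\[
\bigl(q_*,H_2(q_*,\mu_0)\bigr),\ (q_0,\mu_0),\ (q_1,\mu_1),\ \dots
\]
is also a TRMFE with terminal $Q$-function $q_*$. Uniqueness gives $H_2(q_*,\mu_0)=\mu_0$.

2. By \eqref{eq:rate}, the terminal $Q$-functions given by Theorem~\ref{thm:inv} form a Cauchy sequence in $\cD$ as $T\to\infty$. Part 1 and Theorem~\ref{thm:unique} therefore yield a stationary MFE. Every stationary MFE is a constant, terminally invariant flow, so \eqref{eq:rate} gives both its uniqueness and the error bounds.
\end{proof}

\section{One-Step Estimates for $H_1$ and $H_2$}\label{sec:H}

For a function $f$ on a finite set, let
\[
[f]=\tfrac12(\max f-\min f)=\min_{s\in\R}\|f-s\|_\infty\le\|f\|_\infty
\]
be half its span. Subtracting a constant from $f$ shows that, for probability vectors $\nu$ and $\nu'$,
\begin{equation}\label{eq:dual}
|\langle f,\nu-\nu'\rangle|\le[f]\,\|\nu-\nu'\|_1 .
\end{equation}

\begin{lemma}\label{lem}
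Let Assumption~\ref{ass} hold. Let $q,q'\in\R^{X\times A}$, $\mu,\mu'\in\cP(X)$ and $m=\|\mu-\mu'\|_1$.
\begin{enumerate}
\item[(a)] $\|H_1(q,\mu)-H_1(q',\mu)\|_\infty\le\beta\|q-q'\|_\infty$ and $[H_1(q,\mu)-H_1(q',\mu)]\le\beta\delta\,[q-q']$.
\item[(b)] If $q\in\cD$, then $H_1(q,\mu)\in\cD$ and $\|H_1(q,\mu)-H_1(q,\mu')\|_\infty\le\bar Lm$.
\item[(c)] $\|H_2(q,\mu)-H_2(q',\mu')\|_1\le\frac{K_1}{\rho}[q-q']+\KD m$.
\item[(d)] All $Q$-functions of a terminally invariant equilibrium flow lie in $\cD$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $f:X\to\R$,
\begin{equation}\label{eq:P}
|P_\mu f(x,a)-P_{\mu'}f(x',a')|\le K_1[f]\,(d+m),\qquad [P_\mu f]\le\delta\,[f].
\end{equation}
The first bound follows from \eqref{eq:dual}. The second follows from the first, since $d\le3$ and $\min f\le P_\mu f\le\max f$.

(a) We have $\min(q-q')\le V_q-V_{q'}\le\max(q-q')$. Apply $\beta P_\mu$ and use \eqref{eq:P}.

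(b) Since $q(x,\cdot)\le q(x',\cdot)+\bar L$, we have $[V_q]\le\bar L/2$. Hence
\[
|H_1(q,\mu)(x,a)-H_1(q,\mu')(x',a')|\le\bigl(L_1+\beta K_1\bar L/2\bigr)(d+m)=\bar L\,(d+m).
\]
The cases $m=0$ and $d=0$ give the two claims.

(c) Let $u$ and $u'$ minimize $\langle w,\cdot\rangle+\rho\Omega$ and $\langle w',\cdot\rangle+\rho\Omega$. By strong convexity, each objective exceeds its minimum by at least $\frac\rho2\|u-u'\|_1^2$ at the other minimizer. Adding these two inequalities gives $\rho\|u-u'\|_1^2\le\langle w-w',u'-u\rangle$. By \eqref{eq:dual},
\begin{equation}\label{eq:policy}
\|u-u'\|_1\le[w-w']/\rho .
\end{equation}
Now let $\|f\|_\infty\le1$, and put $g=P_\mu f$, $g'=P_{\mu'}f$ and $h(x)=\langle g(x,\cdot),\pi_q(x)\rangle$. Then
\begin{align*}
\langle f,H_2(q,\mu)-H_2(q',\mu')\rangle
=\langle h,\mu-\mu'\rangle
&+\sum_x\mu'(x)\,\langle g(x,\cdot),\pi_q(x)-\pi_{q'}(x)\rangle\\
&+\sum_x\mu'(x)\,\langle (g-g')(x,\cdot),\pi_{q'}(x)\rangle .
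\end{align*}
By \eqref{eq:P}, we have $[h]\le[g]\le\delta$, $[g(x,\cdot)]\le K_1$ and $\|g-g'\|_\infty\le K_1m$. By \eqref{eq:dual} and \eqref{eq:policy}, the three terms are therefore at most $\delta m$, $K_1[q-q']/\rho$ and $K_1m$. Take the supremum over $f$.

(d) By (a) and (b), $H_1(\cdot,\mu_0)$ is a contraction of $\R^{X\times A}$ that preserves the nonempty closed set $\cD$. Its fixed point $q_0$ thus lies in $\cD$, and so does every $q_t$, by (b).
\end{proof}

The proof shows that $q\mapsto V_q$ and $q\mapsto\pi_q$ are Lipschitz. Thus $H_1$, $H_2$ and $(q,\mu)\mapsto\pi_q\otimes\mu$ are continuous on $\R^{X\times A}\times\cP(X)$.

\section{Existence and Uniqueness of Time-Reversed Equilibria}

\subsection{Existence}\label{sec:exist}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We begin with part 2. As $\cP(X)$ is compact, there is a subsequence along which the state measures converge at every $t$. Along any such subsequence, the $Q$-functions converge as well, by induction on $t$ in \eqref{eq:flow}. By continuity, the limit satisfies \eqref{eq:flow}, and the occupancy measures converge to those of the limit. Convergence of occupancy measures implies convergence of their marginals, so every accumulation point arises in this way.

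For part 1, it now suffices to find an equilibrium flow of each finite horizon $T$ with terminal $Q$-function $q_0$. Fix $\mu_T$. Given $(\mu_0,\dots,\mu_{T-1})$, define $q_t=H_1(q_{t-1},\mu_t)$ recursively and return $(H_2(q_t,\mu_t))_{t=1}^T$. This continuous self-map of $\cP(X)^T$ has a fixed point by Brouwer's theorem, and the fixed point solves \eqref{eq:flow}.
\end{proof}

\subsection{Uniqueness}\label{sec:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By Lemma~\ref{lem}(b) and (d), all $Q$-functions of the two flows lie in $\cD$. Put
\[
S_t=\max_{0\le j\le t}\,[q_j-q_j'],\qquad M_t=\max_{0\le j\le t}\|\mu_j-\mu_j'\|_1 .
\]
Applying Lemma~\ref{lem}(a)--(c) to \eqref{eq:flow} gives
\begin{equation}\label{eq:two}
S_t\le\beta\delta\,S_t+\bar LM_t\quad(0\le t\le T),\qquad
M_{t-1}\le\frac{K_1}\rho S_t+\KD M_t\quad(1\le t\le T).
\end{equation}
In the first inequality, the term $j=0$ either vanishes or is estimated like the others, by terminal invariance.

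Eliminating $S_t$ gives $M_{t-1}\le rM_t$. Since $M_T\le2$, we obtain $M_t\le2r^{T-t}$. The first inequality in \eqref{eq:two} also holds for the uniform norm, with $\beta$ in place of $\beta\delta$. Hence $\|q_t-q_t'\|_\infty\le\bar LM_t/(1-\beta)$, which proves \eqref{eq:rate}.

For two TRMFEs with the same $q_0$, let $T\to\infty$ to see that they coincide. Existence is Theorem~\ref{thm:exist}.
\end{proof}

\section{Terminal Value Invariance for a Fixed Initial Measure}\label{sec:inv}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
By Lemma~\ref{lem}(b) and (d), $\Phi$ preserves the closed set $\cD^{T+1}$ and has no fixed point outside it. By Banach's theorem, it suffices to prove the contraction property.

Take $\mathbf q,\mathbf q'\in\cD^{T+1}$, and write $e=\mathbf q-\mathbf q'$ and $\hat e=\Phi(\mathbf q)-\Phi(\mathbf q')$. For $z\ge1$ with $z>\KD$, define
\[
\|e\|_{(z)}=\max_t z^t\|e_t\|_\infty,\qquad [e]_{(z)}=\max_t z^t[e_t]\le\|e\|_{(z)} .
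\]
Both populations in \eqref{eq:Phi} start at $\nu$. Iterating Lemma~\ref{lem}(c) therefore gives
\[
\|\mu_t-\mu_t'\|_1\le\frac{K_1}{\rho}\sum_{j=1}^{T-t}\KD^{\,j-1}[e_{t+j}]
\le\frac{K_1}{\rho}\,\frac{z^{-t}\,[e]_{(z)}}{z-\KD}.
\]
Since $z\ge1$, we have $z^t\le z\cdot z^{(t-1)_+}$ for all $t$, including $t=0$. So Lemma~\ref{lem}(a) and (b) give
\begin{equation}\label{eq:key}
\|\hat e\|_{(z)}\le\beta z\,\|e\|_{(z)}+\frac{\eta}{z-\KD}\,[e]_{(z)},
\qquad
[\hat e]_{(z)}\le\Bigl(\beta\delta z+\frac{\eta}{z-\KD}\Bigr)[e]_{(z)} .
\end{equation}
Set $z_*=\KD+\sqrt{\eta/\beta}$.

\emph{Case 1: $\gamma<1$ and $z_*\ge1$.} The first inequality in \eqref{eq:key} yields $\|\hat e\|_{(z_*)}\le\gamma\|e\|_{(z_*)}$. Since \eqref{eq:high} implies $z_*\ge1$, this already proves \cite[Theorem 3]{ABS}.

\emph{Case 2: $\gamma\ge1$ or $z_*<1$.} Then $r<1$, either by hypothesis or by \eqref{eq:compare}, because $z_*<1$ is the same as \eqref{eq:low}. Hence $\KD<1$ and $\theta:=\beta\delta+\eta/(1-\KD)<1$. With $z=1$, \eqref{eq:key} gives
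\[
\|\hat e\|_{(1)}\le\beta\|e\|_{(1)}+[e]_{(1)},\qquad [\hat e]_{(1)}\le\theta\,[e]_{(1)} .
\]
Thus $\Phi$ contracts the norm $\|e\|_{(1)}+\frac{2}{1-\theta}[e]_{(1)}$ with modulus $\max\{\beta,(1+\theta)/2\}$.
\end{proof}

\begin{remark}
As in \cite[Convention 5]{ABS}, one may replace $\KD$ throughout by $\widehat K=(3K_1+\eta)/2$. The proofs use only the inequality $\delta\le\KD$ and Lemma~\ref{lem}(c) on $\cD$. Clearly $\delta\le\widehat K$. For $q\in\cD$, \eqref{eq:policy} gives $\|\pi_q(x)-\pi_q(x')\|_1\le\bar L/\rho$. In the proof of (c) we then have $|h(x)-h(x')|\le K_1+\eta$, so (c) holds with $\widehat K$.
\end{remark}

\begin{remark}
If $c\ge0$ and $\Omega$ is normalized by $\min\Omega=0$, then $\min q\le V_q\le\max q$, so $H_1(\cdot,\mu)$ preserves $\mathcal C_\beta$. The class $\cD$ may then be replaced by $\mathcal C_\beta$ everywhere.
\end{remark}

\section{Terminal Value Invariance under Minorization}\label{sec:minor}

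This section is not needed for Theorems~\ref{thm:exist}--\ref{thm:stat}. Suppose that $p(\cdot\mid x,a,\mu)\ge\lambda$ for a fixed sub-probability measure $\lambda$ with $1-\lambda(X)\le\alpha<1$. This follows from \cite[Assumption 1 and Convention 3]{ABS}, by evaluating the drift inequality at a state where $\omega_{\max}$ is smallest. The minorized Bellman operator is
\[
H_1^\lambda(q,\mu)=H_1(q,\mu)-\beta\langle V_q,\lambda\rangle .
\]
The proof of Theorem~\ref{thm:exist} uses only continuity. It therefore applies to $H_1^\lambda$ for any $K_1$, also in the average-cost case $\beta=1$, and gives \cite[Theorem 5]{ABS}.

Now let Assumption~\ref{ass} hold. The subtracted term does not depend on $(x,a,\mu)$, and $p-\lambda$ has mass at most $\alpha$. So Lemma~\ref{lem} holds for $H_1^\lambda$, with $\alpha\beta$ in place of $\beta$ in the first bound of (a). Suppose that, for some $W\ge1$,
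\[
z:=\KD+\sqrt{\eta W/(\alpha\beta)}\ge1
\qquad\text{and}\qquad
\gamma_W:=\alpha\beta\KD+2\sqrt{\alpha\beta\eta W}<1 .
\]
The argument of Case 1 then shows that the minorized iteration contracts $\cD^{T+1}$ with modulus $\alpha\beta z+\eta/(z-\KD)\le\gamma_W$.

This is \cite[Theorem 6]{ABS} with one change: we keep $\bar L=L_1/(1-\beta K_1/2)$. That statement uses the smaller constant $L_1/(1-\alpha\beta K_1/2)$, both in its hypotheses and as a Lipschitz bound for the invariant $Q$-function. We do not claim that version, and its Lipschitz bound can fail. Take $X=\{0,1\}$, a single action, $\Omega=0$ and $c(x)=x$. Let state $0$ be absorbing, let state $1$ persist with probability $\alpha$, and let $\lambda$ put mass $1-\alpha$ at $0$. Then $L_1=1$ and $K_1=2\alpha$, and the hypotheses of \cite[Theorem 6]{ABS} hold with $\omega\equiv1$, $\alpha=0.01$ and $\rho=0.02$. However, the invariant $Q$-function satisfies
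\[
q(1)-q(0)=\frac1{1-\alpha\beta}>\frac1{1-\alpha^2\beta}=\frac{L_1}{1-\alpha\beta K_1/2}.
\]
The left side equals our $\bar L$.

\end{document}
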